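\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{property}[theorem]{Property}

\title{\LARGE\bf A Short Proof of the Optimism-Agnostic Guarantees\\ for Linear Bandits over Spherical Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear bandit, the design matrix $V_t$ determines how well the unknown parameter can be estimated. G\"u\c{c}l\"u, Bose and Birge proved that if $\Lambda_t=1/\tr(V_t^{-1})$ gains at least a constant multiple of $1/\Lambda_{t-1}$ per round in conditional expectation, then $\Lambda_t\gtrsim\sqrt t$ with high probability. Without using optimism, they deduced $\mathcal O(\sqrt T\log T)$ regret on the unit sphere for linear Thompson sampling (TS) and for an upper confidence bound (UCB) algorithm. We give a simpler proof of these results at full strength. The growth theorem follows from Markov's inequality and a quadratic inequality, with no truncation, stopping time or variance estimate. A single computation then verifies its hypothesis for both algorithms. The proof also shows that the initialization condition imposed on both algorithms in the original work can be dropped.
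\end{abstract}

\section{Introduction}

An agent that learns while it acts pays both for what it does not know and for the experiments through which it learns. When the actions form a sphere, both costs can be read from the growth of a single scalar. This paper gives a short derivation of that growth.

At each round $t=1,\ldots,T$, the agent picks a unit vector $a_t\in\mathbb R^n$ and observes $Y_t=\theta^{\star\top}a_t+\varepsilon_t$, where $\theta^\star$ is unknown. The best action for a parameter $\theta\ne0$ is $a^\star(\theta)=\theta/\|\theta\|$, and $a^\star(0)$ denotes a fixed unit vector. The regret is
\[
\mathscr R_{\theta^\star}(T):=\sum_{t=1}^T r_t,\qquad
r_t:=\theta^{\star\top}\bigl(a^\star(\theta^\star)-a_t\bigr)=\frac{\|\theta^\star\|}{2}\,\|a_t-a^\star(\theta^\star)\|^2 .
\]
Given $\lambda>0$ and an arbitrary first estimate $\widehat\theta_1$, set
\[
V_t:=\lambda I+\sum_{s=1}^t a_sa_s^\top,\qquad
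\widehat\theta_{t+1}:=V_t^{-1}\sum_{s=1}^t a_sY_s\quad(t\ge1),\qquad
\Lambda_t:=\frac1{\tr(V_t^{-1})} .
\]

G\"u\c{c}l\"u, Bose and Birge \cite{GBB} call a policy \emph{self-correcting} when the conditional mean of $\Lambda_t-\Lambda_{t-1}$ is at least $C_4/\Lambda_{t-1}$. Their central result, \cite[Theorem~3.2]{GBB}, says that such a policy has $\Lambda_t\ge\frac12\sqrt{C_4t}$ with high probability after a burn-in. Regret of order $\sqrt T\log T$ follows if the actions also stay near the greedy ones. They verify both conditions for linear TS \cite{AL} and for a version of the UCB algorithm of \cite{APS} with a box-shaped confidence set.

The proof of the growth theorem in \cite{GBB} fixes a target level for each $t$, discards the increments of $\Lambda$ made above that level, centers the rest, and applies the maximal form of Freedman's martingale inequality. Most of its length goes into controlling the predictable variance, which takes two stopping times and their overshoots. The two algorithms are then analyzed separately, TS through a matrix inequality and UCB through a pathwise bound. Both analyses assume that the smallest eigenvalue of the design matrix has reached $(\log T)^2$ by the end of the burn-in.

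Our proof does not center the increments. They lie in $[0,1]$, so with high probability their sum is at least half the sum of their conditional means, up to an additive $b\simeq\log T$. Since $\Lambda$ is nondecreasing, each of those means can be bounded in terms of the \emph{final} value $\Lambda_t$. If self-correction starts after round $m$, this gives
\begin{equation}\label{eq:idea}
\Lambda_t+b\ \ge\ \frac12\sum_{s=m+1}^t\frac{C_4}{\Lambda_{s-1}+b}\ \ge\ \frac{C_4(t-m)}{2(\Lambda_t+b)},
\end{equation}
and it remains to take a square root. Moreover, \eqref{eq:idea} needs a drift of only $C_4/(\Lambda_{s-1}+b)$. TS and UCB have a drift of this form from the second round on, so they need no initialization. They also have it for the same reason. Along each eigenvector of the design matrix, they push the estimate away from zero: UCB always, and TS at least half of the time.

Several ingredients come from earlier work. The statistic $\Lambda_t$, the three properties below, the regret decomposition, the increment bound \eqref{eq:lower} and the Chebyshev bound on the exploration cost are from \cite{GBB}. The exponential comparison between a sum of $[0,1]$-valued variables and the sum of their conditional means is classical \cite{Freedman}, and we include its short proof. The closest use of it that we know is by Abeille, Janz and Pike-Burke \cite{AJP}, who reach a similar self-bounding inequality for randomized policies without forced exploration. They need concentration in all directions at once, through a covering argument or a matrix Chernoff bound, and their growth estimate counts only the rounds in which optimism is unlikely. Here the comparison is applied to one scalar process. Pairing a perturbation with its negative is a device of Lumbreras and Tomamichel \cite{LT}, also used for TS in \cite{GBB}. Luo and Bayati \cite{LB} place TS and UCB in one family, which they analyze through the elliptical potential. For UCB with an \emph{ellipsoidal} set, which neither \cite{GBB} nor this paper treats, eigenvalue growth is established by Fan, Tan and Wei \cite{FTW}, and for every radius by Ben Yahmed et al.\ \cite{BAJC} through a capped potential and a doubling argument.

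In summary, we give (i) a short proof of \cite[Theorem~3.2]{GBB}, with the same constant, time range and probability; and (ii) one proof of \cite[Theorems~4.3 and~5.1 and Corollary~5.2]{GBB}, which does not need their initialization condition. The only nonelementary result that we quote is the standard confidence ellipsoid of \cite{APS}, which \cite{GBB} also uses. The growth bound in (i) does not need it.

\section{The Framework for Regret Bounds}

This section recalls the framework of \cite{GBB}. Its proofs are already short, and we include them in condensed form for completeness.

Let $\mathcal F_t$ be generated by the actions and rewards of the first $t$ rounds, and write $\E_t[\cdot]:=\E[\cdot\mid\mathcal F_t]$. The smallest eigenvalue $\lambda_{\min,t}$ of $V_t$ satisfies $\Lambda_t\le\lambda_{\min,t}\le n\Lambda_t$. Put
\[
D_t:=\Lambda_t-\Lambda_{t-1},\qquad M_T:=\lceil\sqrt T\log T\rceil,\qquad m_T:=\lceil\tfrac13\sqrt T\log T\rceil .
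\]
All constants are positive and independent of $T$.

\begin{lemma}\label{lem:lip}
For all $x$ and all $y\neq0$, $\|a^\star(x)-a^\star(y)\|\le2\|x-y\|/\|y\|$.
\end{lemma}
\begin{proof}
Take norms in $\|y\|\bigl(a^\star(x)-a^\star(y)\bigr)=(\|y\|-\|x\|)\,a^\star(x)+(x-y)$.
\end{proof}

\begin{assumption}\label{as:env}
The action set is the unit sphere, and $0<\theta_{\min}\le\|\theta^\star\|\le\theta_{\max}<\infty$. The noise variables are i.i.d., zero-mean and $M$-sub-Gaussian, and $\varepsilon_t$ is independent of $(\mathcal F_{t-1},a_t)$.
\end{assumption}

\begin{property}[Guaranteed inference]\label{pr:inf}
There is a constant $C_1$ such that, for large $T$, with probability at least $1-\frac1{2T}$, we have $\|\widehat\theta_{t+1}-\theta^\star\|^2\le C_1\log(T)/\sqrt t$ for all $M_T\le t\le T$.
\end{property}

\begin{property}[Concentrated exploration]\label{pr:conc}
There is a constant $C_2$ such that, for large $T$, with probability at least $1-\frac1{2T}$, we have $\sum_{t=M_T+1}^T\|a_t-a^\star(\widehat\theta_t)\|^2\le C_2\sqrt T\log T$.
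\end{property}

\begin{theorem}[{\cite[Theorem 2.5]{GBB}}]\label{thm:regret}
Under Assumption~\ref{as:env}, every policy with Properties~\ref{pr:inf} and~\ref{pr:conc} admits a constant $C_3$ such that $\Prob\{\mathscr R_{\theta^\star}(T)\le C_3\sqrt T\log T\}\ge1-\frac1T$ for large $T$.
\end{theorem}
\begin{proof}
Always $r_t\le2\theta_{\max}$. The triangle inequality and Lemma~\ref{lem:lip} also give
\[
r_t\le\theta_{\max}\|a_t-a^\star(\widehat\theta_t)\|^2+\frac4{\theta_{\min}}\|\widehat\theta_t-\theta^\star\|^2 .
\]
Use the first bound for $t\le M_T$ and the second afterwards. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, on the events of the two properties the regret is at most $2\theta_{\max}M_T+(\theta_{\max}C_2+8C_1/\theta_{\min})\sqrt T\log T$.
\end{proof}

\section{The Dynamics of Inference}

Growth of $\Lambda_t$ yields accurate estimates through \cite[Theorem~2]{APS}. That result states that, under Assumption~\ref{as:env}, for any policy and any $\delta\in(0,1)$, with probability at least $1-\delta$,
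\[
\bigl\|V_t^{1/2}(\widehat\theta_{t+1}-\theta^\star)\bigr\|\le M\sqrt{2\log(1/\delta)+\log(\lambda^{-n}\det V_t)}+\sqrt\lambda\,\theta_{\max}\qquad\text{for all }t\ge1 .
\]
Let $\beta_T:=M\sqrt{2\log(16T)+n\log(1+T/\lambda)}+\sqrt\lambda\,\theta_{\max}=\mathcal O(\sqrt{\log T})$. Since $\Lambda_tI\preceq V_t\preceq(\lambda+T)I$ for $t\le T$, the decreasing events
\begin{equation}\label{eq:conf}
\mathcal E_t:=\bigl\{\Lambda_s\|\widehat\theta_{s+1}-\theta^\star\|^2\le\beta_T^2\ \text{ for }1\le s\le t\bigr\}\in\mathcal F_t
\qquad\text{satisfy}\qquad\Prob\{\mathcal E_T\}\ge1-\frac1{16T}.
\end{equation}
The growth itself comes from the following condition.

\begin{property}[Self-correction]\label{pr:self}
There is a constant $C_4$ such that, for large $T$, there are events $\mathcal G_{m_T}\supseteq\cdots\supseteq\mathcal G_{T-1}$ with $\mathcal G_t\in\mathcal F_t$ and $\Prob\{\mathcal G_{T-1}\}\ge1-\frac1{8T}$ for which
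\[
\E_{t-1}[D_t]\ge\frac{C_4}{\Lambda_{t-1}}\quad\text{on }\mathcal G_{t-1},\qquad m_T<t\le T .
\]
\end{property}

\begin{theorem}[{\cite[Theorem 3.2]{GBB}}]\label{thm:main}
Under Assumption~\ref{as:env}, every policy with Property~\ref{pr:self} has Property~\ref{pr:inf} and satisfies, for large $T$,
\[
\Prob\Bigl\{\lambda_{\min,t}\ge\Lambda_t\ge\tfrac12\sqrt{C_4t}\ \text{ for all }M_T\le t\le T\Bigr\}\ge1-\frac1{4T}.
\]
\end{theorem}

We state the main step as a lemma because it is used again in Section~\ref{sec:alg}.

\begin{lemma}\label{lem:growth}
Let $c>0$, $0\le m<T$ and $b\ge\log(16T^2)$. Let $\mathcal G$ be any event on which $\E_{s-1}[D_s]\ge c/(\Lambda_{s-1}+b)$ for all $m<s\le T$. Then, on $\mathcal G$ and outside an event of probability at most $\frac1{16T}$,
\[
\Lambda_t\ge\sqrt{c(t-m)/2}-b\qquad\text{for all }m<t\le T .
\]
\end{lemma}
\begin{proof}
Since $V_s\succeq V_{s-1}$, we have $D_s\ge0$. Take the trace of $V_{s-1}^{-1}-V_s^{-1}=V_{s-1}^{-1}a_sa_s^\top V_s^{-1}$ and multiply by $\Lambda_{s-1}\Lambda_s$ to get
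\begin{equation}\label{eq:inc}
D_s=\bigl\langle\Lambda_{s-1}V_{s-1}^{-1}a_s,\ \Lambda_sV_s^{-1}a_s\bigr\rangle .
\end{equation}
Both vectors have norm at most one, because $\Lambda_k\le\lambda_{\min,k}$ for every $k$. Hence $D_s\le1$.

Put $d_s:=\E_{s-1}[D_s]\ge0$. As $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E_{s-1}[e^{-D_s}]\le1-d_s/2\le e^{-d_s/2}$. Conditioning successively gives
\[
\E\exp\Bigl(\frac12\sum_{s=1}^td_s-\Lambda_t\Bigr)\le e^{-\Lambda_0}\le1 .
\]
By Markov's inequality and a union bound, the exponent is at most $b$ for all $1\le t\le T$, outside an event of probability at most $Te^{-b}\le\frac1{16T}$. On the rest of $\mathcal G$, since $\Lambda_{s-1}\le\Lambda_t$ for $s\le t$,
\[
\Lambda_t+b\ \ge\ \frac12\sum_{s=m+1}^td_s\ \ge\ \frac{c(t-m)}{2(\Lambda_t+b)} .
\]
Multiply by $\Lambda_t+b$ and take square roots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:growth} with $c=C_4$, $m=m_T$, $b=\log(16T^2)$ and $\mathcal G=\mathcal G_{T-1}$. For large $T$ and all $t\ge M_T$, we have $t-m_T\ge0.6\,t$, so its bound is at least $\sqrt{0.3\,C_4t}-b$. This exceeds $\frac12\sqrt{C_4t}$ for large $T$, because $\sqrt{0.3}>\frac12$ and $b=o(\sqrt{M_T})$. Intersecting with $\mathcal E_T$, we obtain
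\begin{equation}\label{eq:both}
\Lambda_t\ge\tfrac12\sqrt{C_4t}\quad\text{and}\quad\|\widehat\theta_{t+1}-\theta^\star\|^2\le\frac{2\beta_T^2}{\sqrt{C_4t}}\qquad\text{for all }M_T\le t\le T,
\end{equation}
with probability at least $1-\frac1{8T}-\frac1{16T}-\frac1{16T}=1-\frac1{4T}$. Both claims follow.
\end{proof}

To verify self-correction, we need a lower bound on $D_t$. The identity $V_tV_{t-1}^{-1}a_t=(1+a_t^\top V_{t-1}^{-1}a_t)\,a_t$ shows that $V_t^{-1}a_t$ equals $V_{t-1}^{-1}a_t$ times a factor of at least $\lambda/(1+\lambda)$. Since $\Lambda_t\ge\Lambda_{t-1}$, \eqref{eq:inc} gives
\begin{equation}\label{eq:lower}
D_t\ge\frac{\lambda}{1+\lambda}\,\bigl\|\Lambda_{t-1}V_{t-1}^{-1}a_t\bigr\|^2 .
\end{equation}

\section{Analysis of Linear Thompson Sampling and UCB}\label{sec:alg}

Both algorithms play
\begin{equation}\label{eq:policy}
a_t=a^\star(\widetilde\theta_t),\qquad\widetilde\theta_t=\widehat\theta_t+V_{t-1}^{-1/2}\xi_t,
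\end{equation}
and they differ only in the choice of $\xi_t$. Fix a round $t$. Let $v_1,\ldots,v_n$ be an $\mathcal F_{t-1}$-measurable orthonormal eigenbasis of $V_{t-1}$, with eigenvalues $\mu_1,\ldots,\mu_n$. Say that $\xi_t$ is \emph{outward along $v_i$} on the event $O_i:=\{(v_i^\top\xi_t)(v_i^\top\widehat\theta_t)\ge0\}$. Self-correction will follow from the existence of a constant $\kappa$ such that, in every round,
\begin{equation}\label{eq:outward}
\E_{t-1}\Bigl[\frac{(v_i^\top\xi_t)^2}{1+\|\xi_t\|^2}\,\mathbb I_{O_i}\Bigr]\ge\kappa,\qquad i=1,\ldots,n .
\end{equation}

\emph{Linear TS} takes $\xi_t=c_{\rm TS}\eta_t$, with a constant $c_{\rm TS}$ and random vectors $\eta_t$ that meet the following conditions from \cite[Assumption~4.1]{GBB}.

\begin{assumption}[TS perturbations]\label{as:ts}
The $\eta_t$ are i.i.d., $\eta_t$ is independent of $\mathcal F_{t-1}$, and $-\eta_t$ has the same law as $\eta_t$. There are constants $L_\eta,\kappa_\eta,K_\eta$ such that every unit vector $u$ satisfies
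\[
\E\bigl[(u^\top\eta_t)^2\,\mathbb I_{\{\|\eta_t\|\le L_\eta\}}\bigr]\ge\kappa_\eta,\qquad
\E[(u^\top\eta_t)^2]\le1,\qquad\E[(u^\top\eta_t)^4]\le K_\eta .
\]
\end{assumption}

The fraction in \eqref{eq:outward} is even in $\xi_t$, and at least one of $\pm\xi_t$ is outward along $v_i$. The indicator therefore costs at most a factor of two. Restricting to $\|\eta_t\|\le L_\eta$ gives \eqref{eq:outward} with $\kappa=\frac12c_{\rm TS}^2\kappa_\eta/(1+c_{\rm TS}^2L_\eta^2)$.

\emph{Box UCB} takes $\widetilde\theta_t$ to be a maximizer of $\theta^\top a^\star(\theta)=\|\theta\|$ over
\[
\bigl\{\theta:\ |v_i^\top(\theta-\widehat\theta_t)|\le\rho/\sqrt{\mu_i},\ \ i=1,\ldots,n\bigr\}.
\]
We allow any deterministic radius $\rho=\mathcal O(\sqrt{\log T})$ that is bounded below by a constant $\rho_0$. This includes both choices in \cite{GBB}, namely $\rho=M\sqrt{n\log(4T(1+T/\lambda))}+\sqrt\lambda\,\theta_{\max}$ and a constant $\rho\ge\sqrt\lambda\,\theta_{\max}$. Since $\|\theta\|^2=\sum_i(v_i^\top\theta)^2$, a maximizer moves each coordinate as far from zero as the box permits. Hence $\xi_t$ is outward along every $v_i$, with $|v_i^\top\xi_t|=\rho$ and $\|\xi_t\|^2=n\rho^2$. Thus \eqref{eq:outward} holds with $\kappa=\rho_0^2/(1+n\rho_0^2)$.

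\begin{lemma}\label{lem:drift}
In any round in which \eqref{eq:policy} and \eqref{eq:outward} hold,
\[
\E_{t-1}[D_t]\ge\frac{\lambda\kappa}{(1+\lambda)n^2}\cdot\frac1{1+\Lambda_{t-1}\|\widehat\theta_t\|^2}.
\]
\end{lemma}
\begin{proof}
Write $\Lambda:=\Lambda_{t-1}$ and $p_i:=\Lambda/\mu_i$, so that $\sum_ip_i=1$. The vector $x:=\sqrt\Lambda\,\widetilde\theta_t$ has coordinates $v_i^\top x=\sqrt\Lambda\,v_i^\top\widehat\theta_t+\sqrt{p_i}\,v_i^\top\xi_t$, and the two terms cannot cancel on $O_i$. Therefore
\[
(v_i^\top x)^2\ge p_i(v_i^\top\xi_t)^2\,\mathbb I_{O_i},\qquad
\|x\|^2\le\bigl(\sqrt\Lambda\|\widehat\theta_t\|+\|\xi_t\|\bigr)^2\le\bigl(1+\Lambda\|\widehat\theta_t\|^2\bigr)\bigl(1+\|\xi_t\|^2\bigr),
\]
where the last step is Cauchy--Schwarz. Since $x=\|x\|a_t$, even when $x=0$, condition \eqref{eq:outward} yields
\[
\E_{t-1}[(v_i^\top a_t)^2]\ge\frac{\kappa\,p_i}{1+\Lambda\|\widehat\theta_t\|^2}.
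\]
Finally, \eqref{eq:lower} reads $D_t\ge\frac\lambda{1+\lambda}\sum_ip_i^2(v_i^\top a_t)^2$, and $\sum_ip_i^3\ge n^{-2}$ by convexity.
\end{proof}

The next theorem contains \cite[Theorems~4.3 and~5.1 and Corollary~5.2]{GBB}. Its last sentence covers the forced exploration proposed there.

\begin{theorem}\label{thm:alg}
Under Assumption~\ref{as:env}, and Assumption~\ref{as:ts} in the case of TS, both algorithms have Properties~\ref{pr:self}, \ref{pr:inf} and~\ref{pr:conc}. Hence, for large $T$, their regret is at most $C_3\sqrt T\log T$ with probability at least $1-\frac1T$. The same holds if the first $m_T$ actions are instead chosen by any policy that ensures $\lambda_{\min,m_T}\ge(\log T)^2$.
\end{theorem}
\begin{proof}
By Theorems~\ref{thm:regret} and~\ref{thm:main}, it is enough to check Properties~\ref{pr:self} and~\ref{pr:conc}.

\smallskip
\noindent$\bullet$ \emph{Step 1. Self-correction.} Define
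\[
c:=\frac{\lambda\kappa}{2(1+\lambda)n^2\theta_{\max}^2},\qquad
b_T:=\log(16T^2)+\frac{1+2\beta_T^2}{2\theta_{\max}^2}=\mathcal O(\log T).
\]
Let $t\ge2$ be a round in which the algorithm is run. On $\mathcal E_{t-1}$, we have $\Lambda_{t-1}\|\widehat\theta_t\|^2\le2\theta_{\max}^2\Lambda_{t-1}+2\beta_T^2$, so Lemma~\ref{lem:drift} gives
\[
\E_{t-1}[D_t]\ge\frac{c}{\Lambda_{t-1}+b_T}.
\]
The drift inequality of Property~\ref{pr:self} therefore holds with $C_4:=c/2$ and the decreasing events $\mathcal G_t:=\mathcal E_t\cap\{\Lambda_{m_T}\ge b_T\}\in\mathcal F_t$, $t\ge m_T$. It remains to show that $\Prob\{\mathcal G_{T-1}\}\ge1-\frac1{8T}$.

If $\lambda_{\min,m_T}\ge(\log T)^2$ is ensured, then $\Lambda_{m_T}\ge(\log T)^2/n\ge b_T$ for large $T$, and \eqref{eq:conf} suffices. If the algorithm is run from the start, apply Lemma~\ref{lem:growth} with $m=1$, $b=b_T$ and $\mathcal G=\mathcal E_T$. With probability at least $1-\frac1{8T}$, the event $\mathcal E_T$ occurs and
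\begin{equation}\label{eq:anyT}
\Lambda_t\ge\sqrt{c(t-1)/2}-b_T\qquad\text{for all }2\le t\le T .
\end{equation}
At $t=m_T$, the right-hand side exceeds $b_T$ for large $T$, as needed.

\smallskip
\noindent$\bullet$ \emph{Step 2. Concentrated exploration.} By Step~1, \eqref{eq:both} holds with probability at least $1-\frac1{4T}$. On that event, for large $T$ and all $t>M_T$, we have $\|\widehat\theta_t\|\ge\theta_{\min}/2$. Since $\|\widetilde\theta_t-\widehat\theta_t\|^2\le\|\xi_t\|^2/\Lambda_{t-1}$, Lemma~\ref{lem:lip} gives
\[
\sum_{t=M_T+1}^T\|a_t-a^\star(\widehat\theta_t)\|^2\le\frac{32\,S}{\theta_{\min}^2\sqrt{C_4}},
\qquad S:=\sum_{t=M_T+1}^T\frac{\|\xi_t\|^2}{\sqrt{t-1}} .
\]
For UCB, $S\le2n\rho^2\sqrt T=\mathcal O(\sqrt T\log T)$. For TS, the summands are independent, and Assumption~\ref{as:ts} applied to the coordinate vectors gives $\E\|\eta_t\|^2\le n$ and $\E\|\eta_t\|^4\le n^2K_\eta$. Hence $\E[S]=\mathcal O(\sqrt T)$ and $\operatorname{var}[S]=\mathcal O(\log T)$. By Chebyshev's inequality,
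\[
S\le\E[S]+\sqrt{4T\operatorname{var}[S]}=\mathcal O(\sqrt{T\log T})
\]
with probability at least $1-\frac1{4T}$. A union bound gives Property~\ref{pr:conc}.
\end{proof}

\section{What Holds at Every Horizon?}

It is observed in \cite[Section~6]{GBB} that no policy can meet the condition $\lambda_{\min,m_T}\ge(\log T)^2$ when $T$ is moderate relative to $n$. The derivation of \eqref{eq:anyT} uses neither this condition nor a large horizon. For every $T\ge2$, both algorithms, run from the start, therefore satisfy
\[
\lambda_{\min,t}\ge\Lambda_t\ge\sqrt{c(t-1)/8}\qquad\text{for all }\ 1+8b_T^2/c\le t\le T
\]
with probability at least $1-\frac1{8T}$. The guarantee of square-root growth thus begins after $\mathcal O(\log^2T)$ rounds, in place of $M_T\simeq\sqrt T\log T$. The constants are conservative, however. For the experiments in \cite{GBB}, where $n=10$ and $T=10^5$, the displayed range of $t$ is empty.

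\section{Conclusions}

The guarantees of \cite{GBB} rest on two elementary facts. First, a nondecreasing process with bounded increments and drift at least $c/(\Lambda+b)$ obeys a quadratic inequality that forces it to grow like $\sqrt t$. Second, on the sphere, a perturbation with enough outward mass along each eigenvector of the design matrix produces such a drift. Together they cover TS and box UCB without forced exploration.

As in \cite{GBB}, we have not optimized the dependence on the dimension. Sharper dependence and more general curved action sets are treated in \cite{AJP} for randomized policies and in \cite{BAJC} for ellipsoidal UCB. It would be interesting to know whether those results also follow from a scalar argument like Lemma~\ref{lem:growth}.

\end{document}
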